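\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\qH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qm}[1]{\dot{\mathbf{#1}}}
\newcommand{\X}{\qm{X}}
\newcommand{\Y}{\qm{Y}}
\newcommand{\M}{\qm{M}}
\newcommand{\B}{\qm{B}}
\newcommand{\D}{\qm{D}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\mT}{\mathrm{T}}
\newcommand{\mF}{\mathrm{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\kd}{\kappa^{\mathrm{drop}}_\gamma}
\newcommand{\kf}{\kappa^{\mathrm{fold}}_\gamma}
\DeclareMathOperator{\re}{Re}
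\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Purity in Sparse Low-Rank Quaternion Inpainting:\\ Sharp Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SLRQA models of Deng, Su and Huang seek a color image, that is, a pure quaternion matrix, but they minimize over all quaternion matrices. We determine how far this relaxation can lower the optimal value. Suppose that the rank surrogate vanishes at zero, is nondecreasing and concave in the squared singular value, and has no index-dependent weights, and that the linear operators treat the four components alike. Then adding the real part to all three channels, or subtracting it from them, yields an image and at most triples the objective.

No conversion has a better guarantee. We construct data and data-dependent masks, of size polynomial in $r$, that have a quaternion completion of rank at most $r+1$, although every pure completion has rank at least $3r-O(\sqrt r)$. The factor $3$ is therefore sharp for the log-determinant, logarithm, Laplace and ETP surrogates, if the sparsity weight may be small. For the unsmoothed, noise-free Schatten-$\gamma$ model without sparsity term, $0<\gamma\le1$, the exact worst-case factor is $\min\{(3+3^\gamma)/4^\gamma,\,1+2^{1-\gamma}\}$. In that model, discarding the real part is worst-case optimal precisely when $\gamma\ge\gamma_*\approx0.465$.

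\textbf{Key words}: Color image inpainting, Pure quaternion matrix, Schatten quasi-norm, Relaxation gap.
\end{abstract}

\section{Introduction}

Low-rank quaternion models are a standard tool in color image restoration \cite{lrqa,jns}. The three channels are stored in the imaginary parts of one matrix, and the singular values of that matrix are penalized. Deng, Su and Huang \cite{slrqa} combine a smoothed nonconvex penalty of this kind with sparsity in a transform domain. They analyze ADMM algorithms for the resulting models and report better reconstructions than with the RGB representation.

A quaternion has one more component than a pixel, and these models do not force the extra component to vanish. A minimizer may thus owe its low rank to a real part that has to be removed before the result is displayed. This limits what any solver, even a globally optimal one, can guarantee about the final image. We compute that limit.

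\subsection{The model and its price of purity}

After the splitting variable is eliminated, the SLRQA objective is
\begin{equation}\label{model}
F(\X)=\sum_k\psi(\sigma_k(\X))+\lambda\, p(\mathcal W(\X))+\frac1{2\tau^2}\|\mathcal P_\Omega(\mathcal A(\X)-\Y)\|_\mF^2,\qquad \X\in\qH^{m\times n}.
\end{equation}
Here $\Omega$ is the set of observed pixels, $\lambda\ge0$, and
\[
\psi(\sigma)=\phi\big(\sqrt{\sigma^2+\varepsilon^2},\gamma\big)-\phi(\varepsilon,\gamma).
\]
Subtracting the constant makes $\psi(0)=0$ and leaves the minimizers unchanged. Up to positive factors, the surrogates $\phi(x,\gamma)$ in \cite[Table~1]{slrqa} are $\log(1+x^2)$ (log-determinant), $\log(\gamma+x)$ (logarithm), $1-e^{-x/\gamma}$ (Laplace), $1-e^{-\gamma x}$ (ETP) and $x^\gamma$ with $0<\gamma\le1$ (Schatten-$\gamma$). We also allow the rank itself, for which $\psi(\sigma)=1$ when $\sigma>0$.

The function $p$ sums the Huber function $h_\delta$ over the moduli of the entries, and $\delta=0$ stands for the $\ell_1$ norm. For $\tau=0$, the last term of \eqref{model} stands for the constraint $\mathcal P_\Omega(\mathcal A(\X)-\Y)=0$. This is the noise-free model SLRQA-NF.

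Set
\[
v_{\qH}=\inf_{\X}F(\X),\qquad v_{\mathrm P}=\inf_{\re\X=0}F(\X).
\]
We call $v_{\mathrm P}/v_{\qH}$ the \emph{price of purity}. A procedure that turns every $\X$ into an image while multiplying $F$ by at most $\kappa$ can exist only if $\kappa\ge v_{\mathrm P}/v_{\qH}$.

\subsection{Related work}

\textbf{Pure quaternion models.} The closest work is that of Song, Ding and Ng \cite{sdn}. They point out that a truncated quaternion SVD need not be pure and that the customary removal of its real part can raise the rank. They then impose purity through alternating projections. Chen and Ng \cite{cn} prove statistical error bounds for pure quaternion completion with the nuclear norm. The imaginary part of a matrix of rank $r$ has rank at most $4r$; this is immediate from the standard identity \eqref{real} below, and we do not claim it as new. We know of no earlier sharp comparison between the optimal values of the pure and the unrestricted completion problems.

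\textbf{Dependence on the scalars.} Minimum rank problems are known to depend on the field \cite{kr}. For matrix completion, Bernstein, Blekherman and Sinn \cite[Theorem~4.6]{bbs} show that the typical real ranks of a mask with generic complex completion rank $r$ are at most $2r-1$. Our question is different: both ranks are taken over $\qH$, and the entries are confined to a subspace that is not closed under multiplication.

\textbf{Tools.} Our mask is sampled from the orthogonality graph of the cube, whose spectrum is classical \cite{gn}. Lemma~\ref{lem:mix} is the mixing argument of deterministic matrix completion \cite{hss}, written for quaternions. Lemma~\ref{lem:scale} was suggested by Forster's rescaling method for the sign rank \cite{forster}.

\subsection{Contribution}

\begin{itemize}
\item Under Assumption~\ref{ass}, a closed-form conversion gives $v_{\mathrm P}\le3v_{\qH}$ for the full objective \eqref{model}, including its smoothing, sparsity and noise terms (Theorem~\ref{thm:three}). It turns rank $r$ into rank at most $3r$, in place of $4r$.

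\item We construct inpainting problems of polynomial size on which the rank ratio tends to $3$ (Theorem~\ref{thm:example}). The lower bound covers all pure completions, with no bound on their norm or coherence. Hence $3$ is sharp for the four surrogates other than Schatten-$\gamma$, for every fixed $\gamma,\varepsilon,\delta,\tau$, provided that $\lambda$ may be small (Corollary~\ref{cor}).

\item For the Schatten-$\gamma$ surrogate with $\varepsilon=\tau=\lambda=0$, the worst-case price of purity is exactly
\begin{equation}\label{kappa}
\kappa_\gamma=\min\{\kd,\kf\},\qquad \kd=\frac{3+3^\gamma}{4^\gamma},\qquad \kf=1+2^{1-\gamma}.
\end{equation}
Discarding the real part of a global minimizer costs exactly $\kd$ in the worst case. In the same setting, the worst-case ratio between the optimal value of one RGB channel and $v_{\qH}$ is $4^{1-\gamma}$.
\end{itemize}

\subsection{Organization}

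Section~\ref{sec:pre} collects notation and matrix inequalities. Section~\ref{sec:alg} gives the conversion algorithm and the upper bounds. The matching examples are built in Section~\ref{sec:low}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

As in \cite{slrqa}, a dot marks quaternion quantities. Put $(e_0,e_1,e_2,e_3)=(1,\mathbf i,\mathbf j,\mathbf k)$ and $\dot g=\mathbf i+\mathbf j+\mathbf k$, and write $\im\dot x=\dot x-\re\dot x$. Checking on the basis gives
\begin{equation}\label{real}
\re\dot x=\frac14\sum_{t=0}^3e_t\,\dot x\,\bar e_t .
\end{equation}
The channels of $\X$ are the real matrices $\re(\bar e_c\X)$, $c=1,2,3$. An \emph{image} is a pure matrix; we do not clip intensities. A \emph{completion} of $\Y$ is a matrix that agrees with $\Y$ on $\Omega$.

Singular values $\sigma_1\ge\sigma_2\ge\cdots$ and ranks refer to the quaternion SVD \cite{zhang}. They do not change when a matrix is multiplied on either side by a unit quaternion. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $S_\gamma(\X)=\sum_k\sigma_k(\X)^\gamma$.

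We use the following classical facts \cite{bhatia}. They carry over to $\qH$ through the complex adjoint matrix, which repeats each singular value twice.
\begin{itemize}
\item Weyl: $\sigma_{j+k-1}(\X+\Y)\le\sigma_j(\X)+\sigma_k(\Y)$.
\item Mirsky: $\sum_k|\sigma_k(\X)-\sigma_k(\Y)|\le\|\X-\Y\|_*$.
\item Eckart--Young: $\min_{\rank\qm L\le d}\|\X-\qm L\|_\mF^2=\sum_{k>d}\sigma_k(\X)^2$.
\item Rotfel'd: $S_\gamma(\X+\Y)\le S_\gamma(\X)+S_\gamma(\Y)$ for $0<\gamma\le1$.
\item Products: $\sigma_k(\qm L\X\qm R)\le\|\qm L\|\,\|\qm R\|\,\sigma_k(\X)$ and $\|\qm L\qm R\|_*\le\frac12(\|\qm L\|_\mF^2+\|\qm R\|_\mF^2)$.
\end{itemize}

\section{Algorithm framework}\label{sec:alg}

\subsection{Converting a quaternion matrix into an image}

For $\dot a\in\qH$, define
\[
T_{\dot a}\dot x=\im\dot x+\dot a\re\dot x,
\]
and apply this map to matrices entrywise. If $\dot a$ is pure, $T_{\dot a}$ is a real-linear projection onto the pure quaternions. The map $T_0$ drops the real part. The maps $T_{\pm\dot g}$ fold it into the image, by adding it to every channel or subtracting it from every channel.

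\begin{algorithm}[h]
\caption{Conversion to an image}\label{alg}
\begin{algorithmic}[1]
\Require A quaternion matrix $\X$, such as the output of a solver for \eqref{model}.
\State Form $T_0\X$, $T_{\dot g}\X$ and $T_{-\dot g}\X$.
\State Return the one with the smallest value of $F$.
\end{algorithmic}
\end{algorithm}

Let $\B_0\in\qH^{4\times4}$ have entries $\bar e_se_t$ off the diagonal and zeros on it. This matrix is pure, and each of its channels is a skew-symmetric signed permutation matrix. Part (i) of Lemma~\ref{lem:four} will give the upper bounds, and part (ii) the lower bounds.

\begin{lemma}\label{lem:four}
For $\dot a\in\qH$, let
\[
(c_1,c_2,c_3,c_4)=\big(\,|\dot a+1|+2,\ \big||\dot a+1|-2\big|,\ |\dot a-1|,\ |\dot a-1|\,\big).
\]
\begin{enumerate}
\item[(i)] There are unit quaternions $\dot p_l,\dot q_l$ with $T_{\dot a}\dot x=\frac14\sum_{l=1}^4c_l\,\dot p_l\dot x\dot q_l$ for all $\dot x$.
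\item[(ii)] The singular values of $\B_0+\dot a\I$ are $c_1,\dots,c_4$.
\end{enumerate}
In particular, $\dot a=1$, $\dot a=0$ and $\dot a=\pm\dot g$ give $(4,0,0,0)$, $(3,1,1,1)$ and $(4,0,2,2)$, respectively.
\end{lemma}

\begin{proof}
Let $\mathbf C$ be the real $4\times4$ matrix with entries
\[
C_{st}=4\delta_{s0}\delta_{t0}+\re(\bar e_s(\dot a-1)e_t).
\]
It represents the map $\dot x\mapsto4\re\dot x+(\dot a-1)\dot x$. Write $\dot a=a_0+a_1\dot w$ with $a_0,a_1$ real and $\dot w$ a pure unit. Choose a pure unit $\dot w'$ orthogonal to $\dot w$. In the orthonormal basis $1,\dot w,\dot w',\dot w\dot w'$, the map has the matrix
\[
\begin{pmatrix}a_0+3&-a_1\\ a_1&a_0-1\end{pmatrix}\oplus\begin{pmatrix}a_0-1&-a_1\\ a_1&a_0-1\end{pmatrix}.
\]
The first block is $|\dot a+1|$ times a rotation plus twice a reflection. The second is $|\dot a-1|$ times a rotation. So $\mathbf C$ has singular values $c_1,\dots,c_4$.

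By \eqref{real},
\[
T_{\dot a}\dot x=\dot x+(\dot a-1)\re\dot x=\frac14\sum_{s,t}C_{st}\,e_s\dot x\bar e_t .
\]
Inserting a real SVD of $\mathbf C$ proves (i).

For (ii), let $\qm y_s\in\qH^4$ have entries $e_s\bar e_l/2$, $l=0,\dots,3$. By \eqref{real}, $\qm y_s^*\dot x\,\qm y_t=\re(\bar e_s\dot xe_t)$ for every $\dot x$. Taking $\dot x=1$ shows that the $\qm y_s$ are orthonormal. Since $\B_0+\dot a\I=4\qm y_0\qm y_0^*+(\dot a-1)\I$, its matrix in this basis is $\mathbf C$.
\end{proof}

\subsection{Guarantees for Algorithm~\ref{alg}}

\begin{assumption}\label{ass}\
\begin{enumerate}
\item[A1] $\psi(0)=0$, and $s\mapsto\psi(\sqrt s)$ is concave and nondecreasing on $[0,\infty)$.
\item[A2] $\Y$ is pure. The operator $\mathcal A$ applies one real linear map to each of the four components. The transform $\mathcal W$ is an operator of the same kind, followed by multiplication by a fixed unit quaternion.
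\end{enumerate}
\end{assumption}

The rank and all five surrogates listed after \eqref{model} satisfy A1, for every $\varepsilon\ge0$. Condition A2 covers inpainting, channelwise blurring and the quaternion discrete cosine transform. Weights that depend on the index of the singular value are not covered.

\begin{theorem}\label{thm:three}
Under Assumption~\ref{ass}, every $\X$ satisfies
\[
\rank T_{\pm\dot g}\X\le3\rank\X,\qquad F(T_{\dot g}\X)+F(T_{-\dot g}\X)\le6F(\X).
\]
Hence Algorithm~\ref{alg} at most triples $F$, and $v_{\mathrm P}\le3v_{\qH}$.
\end{theorem}

\begin{proof}
The rank bound follows from Lemma~\ref{lem:four}(i), because $c_2=0$. The parallelogram law gives
\begin{equation}\label{par}
|T_{\dot g}\dot x|^2+|T_{-\dot g}\dot x|^2=2|\im\dot x|^2+6(\re\dot x)^2\le6|\dot x|^2 .
\end{equation}
We treat the three terms of $F$ separately.

By A2, $\mathcal P_\Omega(\mathcal A(T_{\pm\dot g}\X)-\Y)=T_{\pm\dot g}\mathcal P_\Omega(\mathcal A(\X)-\Y)$. So \eqref{par} handles the data term, and feasibility is preserved when $\tau=0$.

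The unit factor in $\mathcal W$ does not affect $p$, and the remaining map commutes with $T_{\pm\dot g}$. The function $s\mapsto h_\delta(\sqrt s)$ is concave, nondecreasing and zero at zero. Hence
\[
h_\delta(|T_{\dot g}\dot x|)+h_\delta(|T_{-\dot g}\dot x|)\le2h_\delta(\sqrt3\,|\dot x|)\le6h_\delta(|\dot x|),
\]
which handles the sparsity term.

The spectral term involves $\psi(\sqrt s)$ at only finitely many points $s$. By A1 and piecewise linear interpolation, $\psi(\sqrt s)$ agrees at those points with a nonnegative combination of functions $\min\{s,\theta\}$, $\theta>0$. It therefore suffices to consider
\[
K_\theta(\X):=\sum_k\min\{\sigma_k(\X)^2,\theta\}=\min_{\qm L}\big\{\theta\rank\qm L+\|\X-\qm L\|_\mF^2\big\},
\]
where the equality follows from Eckart--Young. If $\qm L$ is optimal for $\X$, use $T_{\pm\dot g}\qm L$ for $T_{\pm\dot g}\X$. The rank bound and \eqref{par} give $K_\theta(T_{\dot g}\X)+K_\theta(T_{-\dot g}\X)\le6K_\theta(\X)$.
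\end{proof}

The Schatten surrogate admits smaller constants.

\begin{theorem}\label{thm:schatten}
Let A2 hold, let $\tau=0$, and let $\psi(\sigma)=\sigma^\gamma$ with $0<\gamma\le1$. Then $F(T_0\X)\le\kd F(\X)$. If $\lambda=0$ or $\delta=0$, then also $F(T_{\dot g}\X)\le\kf F(\X)$. Each channel $\mathbf X_c$ of $\X$ satisfies $S_\gamma(\mathbf X_c)\le4^{1-\gamma}S_\gamma(\X)$.
\end{theorem}

\begin{proof}
Both maps preserve feasibility. Lemma~\ref{lem:four}(i) and Rotfel'd's inequality give
\[
S_\gamma(T_{\dot a}\X)\le\sum_l(c_l/4)^\gamma\,S_\gamma(\X).
\]
The sum is $\kd$ for $\dot a=0$ and $\kf$ for $\dot a=\dot g$. For the sparsity term, use $|T_0\dot x|\le|\dot x|$ with $\kd\ge1$, and $|T_{\dot g}\dot x|\le2|\dot x|$ with $\kf\ge2$. Finally, \eqref{real} writes $\mathbf X_c$ as the average of four matrices that have the singular values of $\X$.
\end{proof}

The function $4^\gamma(\kd-\kf)=3+3^\gamma-4^\gamma-2^{1+\gamma}$ decreases strictly from $1$ to $-2$ on $[0,1]$. Its zero is $\gamma_*\approx0.465$, and $\kappa_\gamma=\kd$ exactly when $\gamma\ge\gamma_*$. Table~\ref{tab} lists some values.

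\begin{table}[h]
\centering
\caption{The constants in \eqref{kappa}. The bold entry is $\kappa_\gamma$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\gamma$ & $0$ (rank) & $0.3$ & $0.5$ & $0.7$ & $1$\\ \hline
$\kd$ & $4$ & $2.897$ & $\mathbf{2.366}$ & $\mathbf{1.954}$ & $\mathbf{1.5}$\\ \hline
$\kf$ & $\mathbf{3}$ & $\mathbf{2.625}$ & $2.414$ & $2.231$ & $2$\\ \hline
\end{tabular}
\end{table}

\section{Lower bound analysis}\label{sec:low}

From now on $\mathcal A$ is the identity. We take a random quaternion matrix of rank $r$ and reveal exactly its pure entries. We then show that, up to lower-order terms, no completion does better than the image of this matrix under some map $T_{\dot a}$.

\subsection{Construction of the mask}

Let $r$ be large, $N=4r$ and $n=N^{12}$. The symbol $\E$ denotes the average over the row index $i$ and the column index $j$, each ranging over $\{1,\dots,n\}$. For an $n\times n$ matrix put $s_k(\M)=\sigma_k(\M)/n$ and
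\[
\|\M\|_{(1)}=\sum_ks_k(\M),\qquad \|\M\|_{(2)}^2=\sum_ks_k(\M)^2=\E|\dot M_{ij}|^2,\qquad \|\M\|_{(\infty)}=s_1(\M).
\]
For real matrices, $\|\mathbf M\|_{(\infty)}$ is the maximum of $\E f_iM_{ij}g_j$ subject to $\E f_i^2=\E g_j^2=1$. Moreover, $|\E M_{ij}M'_{ij}|\le\|\mathbf M\|_{(1)}\|\mathbf M'\|_{(\infty)}$.

Let $Q=\{z\in\{\pm1\}^N:\prod_cz_c=1\}$, a group under the entrywise product $\circ$. Its characters are $\chi_S(z)=\prod_{c\in S}z_c$, where $S$ is identified with its complement. Call $z$ \emph{balanced} if $\sum_cz_c=0$. All balanced vectors lie in $Q$, since $4$ divides $N$. Let $w$ be their indicator function, scaled to have mean $1$ on $Q$.

\begin{lemma}\label{lem:sample}
For large $r$ there are $u_1,\dots,u_n,v_1,\dots,v_n\in Q$ with the following properties.
\begin{enumerate}
\item[(i)] The Gram matrix $\big(\E\chi_S(u_i)\chi_{S'}(u_i)\big)_{|S|,|S'|\le3}$ is within $1/N$ of $\I$ in spectral norm. The same holds for the $v_j$.
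\item[(ii)] The nonnegative matrix $H_{ij}=w(u_i\circ v_j)$ satisfies
\[
H_{ij}=1-\frac1{N-1}\sum_{|S|=2}\chi_S(u_i)\chi_S(v_j)+R_{ij},\qquad\|\mathbf R\|_{(\infty)}=O(N^{-2}).
\]
\item[(iii)] With $\B=\I_r\otimes\B_0$, every channel of every $u_i^\mT\B v_j$ has absolute value at most $N^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $2n$ vectors independently and uniformly from $Q$. The characters with $|S|\le3$ are orthonormal, and there are at most $N^3$ of them. The expected squared Frobenius error in (i) is thus at most $N^6/n$, so (i) fails with probability $o(1)$.

The channels of $\B$ are signed permutation matrices, and $Q$ is half of the cube. By Hoeffding's inequality, (iii) fails with probability at most $12n^2\exp(-N^{1/3}/2)=o(1)$.

For (ii), the kernel $w(u\circ v)$ on $Q\times Q$ is diagonalized by the characters. Its eigenvalue at $\chi_S$ is the mean of $\chi_S$ over the balanced vectors. This mean depends only on $s=|S|$; call it $\nu_s$. For balanced $z$ we have $\prod_c(1+xz_c)=(1-x^2)^{N/2}$. Comparing coefficients gives $\nu_s=0$ for odd $s$, and
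\[
\nu_s=(-1)^{s/2}\binom{N/2}{s/2}\Big/\binom Ns,\qquad\left|\frac{\nu_{s+2}}{\nu_s}\right|=\frac{s+1}{N-s-1}\qquad\text{for even }s\le N-2 .
\]
Thus $\nu_0=1$, $\nu_2=-1/(N-1)$, and $|\nu_s|\le3/((N-1)(N-3))$ for $3\le s\le N/2$. The remainder kernel $R(u,v)$ therefore has norm $O(N^{-2})$ on $L^2(Q)$. Also $|R(u,v)|\le2N$, because $w\le N+1$.

After the rows are sampled, the squared norm of this kernel is the norm of $\frac1n\sum_iR(u_i,\cdot)\otimes R(u_i,\cdot)$. This is an average of $n$ independent operators with mean $R^*R$ and Hilbert--Schmidt norm at most $4N^2$. So the squared norm grows by at most $4N^2/\sqrt n=4N^{-4}$ in expectation. Sampling the columns adds at most the same amount. By Markov's inequality, (ii) holds with probability at least $1/2$.
\end{proof}

Fix such vectors, and let $\U,\V\in\R^{n\times N}$ have rows $u_i^\mT$ and $v_j^\mT$. Define
\[
\Omega=\{(i,j):u_i^\mT v_j=0\},\qquad\cL(\M)=n^{-2}\,\U^\mT\M\V\in\qH^{N\times N}.
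\]
The matrix $\bH$ vanishes outside $\Omega$. With $\mathbf 1$ the all-ones matrix, Lemma~\ref{lem:sample} gives
\begin{gather}
\omega:=\|\bH-\mathbf 1\|_{(\infty)}\le(1+o(1))/N,\label{omega}\\
s_k(\U\D\V^\mT)\le(1+1/N)\,\sigma_k(\D),\qquad\sigma_k(\cL(\M))\le(1+1/N)\,s_k(\M).\label{transfer}
\end{gather}

\subsection{The structure of completions}

The matrix $\U\V^\mT$ vanishes on $\Omega$. Lemma~\ref{lem:linear} shows that, as seen by $\cL$, every matrix of moderate nuclear norm that vanishes on $\Omega$ is close to a multiple of it.

\begin{lemma}\label{lem:linear}
If $\qm E$ vanishes on $\Omega$ and $\dot a=\tr\cL(\qm E)/N$, then
\[
\|\cL(\qm E)-\dot a\I\|_*=O(N^{-1/2})\,\|\qm E\|_{(1)} .
\]
\end{lemma}

\begin{proof}
By \eqref{real}, each real component of $\qm E$ has nuclear norm at most that of $\qm E$. So we may assume that $\qm E=\mathbf E$ is real. Let $\bA\in\R^{N\times N}$ satisfy $\tr\bA=0$ and $\|\bA\|\le1$. We claim that
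\begin{equation}\label{claim}
\|(\bH-\mathbf 1)\circ(\U\bA\V^\mT)\|_{(\infty)}=O(N^{-1/2}).
\end{equation}
Test this matrix against $f,g$ with $\E f_i^2=\E g_j^2=1$, and expand $\bH$ by Lemma~\ref{lem:sample}(ii). The remainder contributes
\[
\Big|\sum_c\E\,f_i(u_i)_c\,R_{ij}\,g_j(\bA v_j)_c\Big|\le N\|\mathbf R\|_{(\infty)}=O(1/N).
\]
The other contribution is $-(N-1)^{-1}\sum_{|S|=2}F_S^\mT\bA G_S$, where
\[
F_S=\E f_i\chi_S(u_i)u_i,\qquad G_S=\E g_j\chi_S(v_j)v_j .
\]

Put $\hat f_S=\E f_i\chi_S(u_i)$. Lemma~\ref{lem:sample}(i) gives $\sum_{|S|\le3}\hat f_S^2\le2$. Split $F_S=F_S'+F_S''$ into the coordinates inside and outside $S=\{c,d\}$. The vector $F_S'$ has $\hat f_d$ in position $c$ and $\hat f_c$ in position $d$. The nonzero entries of $F_S''$ are coefficients of degree three. Hence
\[
\sum_S|F_S'|^2\le2N,\qquad\sum_S|F_S''|^2\le6,
\]
and likewise for $G_S$. By Cauchy--Schwarz, the terms containing $F_S''$ or $G_S''$ sum to $O(\sqrt N)$. The remaining terms sum to
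\[
\sum_{c\ne d}\big(A_{cc}\hat f_d\hat g_d+A_{cd}\hat f_d\hat g_c\big)=\tr\bA\sum_d\hat f_d\hat g_d+\sum_{c,d}\hat g_cA_{cd}\hat f_d-2\sum_cA_{cc}\hat f_c\hat g_c .
\]
Since $\tr\bA=0$, this is at most $6$ in absolute value, and \eqref{claim} follows.

Because $\mathbf E\circ\bH=0$, we obtain
\[
\tr(\cL(\mathbf E)^\mT\bA)=\E\big[E_{ij}(1-H_{ij})\,u_i^\mT\bA v_j\big]=O(N^{-1/2})\,\|\mathbf E\|_{(1)} .
\]
Now let $\bA$ be any real matrix with $\|\bA\|\le1$. Its pairing with $\cL(\mathbf E)-\dot a\I$ equals the pairing of $\cL(\mathbf E)$ with $\bA-(\tr\bA/N)\I$. The latter matrix is traceless and has norm at most $2$. The duality of the nuclear and spectral norms finishes the proof.
\end{proof}

A completion of small rank may have an arbitrarily large nuclear norm, so Lemma~\ref{lem:linear} cannot be applied to it directly. Lemmas~\ref{lem:mix} and~\ref{lem:scale} are used in Lemma~\ref{lem:structure} to find a large submatrix on which that norm is $O(N)$.

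\begin{lemma}[Mixing]\label{lem:mix}
If $\dot M_{ij}=\alpha_i^*\beta_j$ for quaternion vectors $\alpha_i,\beta_j$, then
\[
\big|\E(H_{ij}-1)|\dot M_{ij}|^2\big|\le\omega\,\big(\E|\alpha_i|^4\;\E|\beta_j|^4\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $|\dot M_{ij}|^2=\re\tr(\alpha_i\alpha_i^*\beta_j\beta_j^*)$. This is the real inner product of $\alpha_i\alpha_i^*$ and $\beta_j\beta_j^*$, whose Frobenius norms are $|\alpha_i|^2$ and $|\beta_j|^2$. Apply the definition of $\omega$ to each real coordinate and sum by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Scaling]\label{lem:scale}
For every $\M\in\qH^{n\times n}$ and $K>0$ there are $x,y\in(0,1]^n$ such that the matrix $\M'=(x_i\dot M_{ij}y_j)$ has a factorization $\dot M'_{ij}=\alpha_i^*\beta_j$ with
\[
\E|\alpha_i|^2=\E|\beta_j|^2=\|\M'\|_{(1)},\qquad|\alpha_i|^2\le K,\qquad|\beta_j|^2\le K .
\]
Moreover, $|\alpha_i|^2=K$ whenever $x_i<1$, and $|\beta_j|^2=K$ whenever $y_j<1$.
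\end{lemma}

\begin{proof}
Choose $x,y\in(0,1]^n$ to minimize
\[
\|\M'\|_*-K\sum_i\log x_i-K\sum_j\log y_j .
\]
A minimizer exists, since the function tends to infinity as any coordinate tends to zero. Take an SVD $\M'=\qm P\boldsymbol\Sigma\qm Q^*$. Let $\alpha_i^*$ be the rows of $\qm P\boldsymbol\Sigma^{1/2}$ and $\beta_j$ the columns of $\boldsymbol\Sigma^{1/2}\qm Q^*$. Then $\sum_i|\alpha_i|^2=\sum_j|\beta_j|^2=\|\M'\|_*$.

Replacing $x_i$ by $tx_i$ replaces $\alpha_i$ by $t\alpha_i$. By the product bound for the nuclear norm, the function changes by at most
\[
\tfrac12(t^2-1)|\alpha_i|^2-K\log t .
\]
This expression must therefore be nonnegative for $0<t\le1/x_i$. At $t=1$ it vanishes and has derivative $|\alpha_i|^2-K$. So the derivative is at most zero, and it equals zero if $x_i<1$. The columns are treated in the same way.
\end{proof}

For index sets $I,J$, let $\M_{IJ}$ be $\M$ with all entries outside $I\times J$ set to zero.

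\begin{lemma}[Structure]\label{lem:structure}
Fix $\theta,\eta,C_0>0$ with $\theta+\eta<1$. There is a constant $C_1$ such that the following holds for large $r$. Let $\D\in\qH^{N\times N}$ satisfy $\|\D\|\le3$, and let $\M$ be a completion of $\U\D\V^\mT$ with
\[
\sum_{k>\theta N}s_k(\M)\le C_0N .
\]
Then there are sets $I,J$, a number $\mu\ge(1-\theta-\eta)^2$, and a quaternion $\dot a$ in the real span of the entries of $\M-\U\D\V^\mT$, such that
\begin{equation}\label{structure}
\cL(\M_{IJ})=\mu(\D+\dot a\I)+\qm Z,\qquad\|\qm Z\|_*\le C_1\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scale} with $K=4(5+C_0)N/\eta$, and put $b=\|\M'\|_{(1)}/K\le1$. Let $I=\{i:x_i=1\}$ and $J=\{j:y_j=1\}$, with densities $\mu_I$ and $\mu_J$. Every row outside $I$ has $|\alpha_i|^2=K$, so $\mu_I\ge1-b$. Likewise $\mu_J\ge1-b$.

We first show that $b\le\theta+\eta$. The matrix $\bH$ is nonnegative and supported on $\Omega$, and $x_i,y_j\le1$. Hence
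\[
\E H_{ij}|\dot M'_{ij}|^2\le\E H_{ij}|u_i^\mT\D v_j|^2\le9N(1+1/N)^2+9\omega N^2\le20N .
\]
The middle step uses \eqref{transfer} and Lemma~\ref{lem:mix} with the factors $u_i$ and $\D v_j$. Next, $\E|\alpha_i|^4$ and $\E|\beta_j|^4$ are at most $K^2b$. Lemma~\ref{lem:mix} applied to $\M'$ gives
\[
\|\M'\|_{(2)}^2\le20N+\omega K^2b .
\]
Since $s_k(\M')\le s_k(\M)$, Cauchy--Schwarz on the first $\lfloor\theta N\rfloor$ singular values yields
\[
Kb\le\sqrt{\theta N}\,\|\M'\|_{(2)}+C_0N\le K\sqrt{\omega\theta Nb}+(5+C_0)N .
\]
Now use $\sqrt{\omega\theta Nb}\le(\omega\theta N+b)/2$. We get $b\le\omega\theta N+\eta/2$, which is at most $\theta+\eta$ for large $r$ by \eqref{omega}.

The matrix $\qm E=(\M-\U\D\V^\mT)_{IJ}$ vanishes on $\Omega$. Since $\M_{IJ}=\M'_{IJ}$, we have $\|\qm E\|_{(1)}\le K+4N$. By Lemma~\ref{lem:linear}, $\cL(\qm E)$ is within $O(\sqrt N)$ of $\dot a_0\I$ in nuclear norm, where $\dot a_0=\tr\cL(\qm E)/N$.

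Finally, $\cL((\U\D\V^\mT)_{IJ})=\mathbf G_I\D\mathbf G_J$, where
\[
\mathbf G_I=\E\,1_I(i)u_iu_i^\mT,\qquad\mathbf G_J=\E\,1_J(j)v_jv_j^\mT .
\]
The diagonal entries of $\mathbf G_I$ equal $\mu_I$. Its other entries are the degree-two coefficients of $1_I$, each occurring twice. Lemma~\ref{lem:sample}(i) gives $\|\mathbf G_I-\mu_I\I\|_\mF\le2$, so this difference has spectral norm at most $2$ and nuclear norm at most $2\sqrt N$. The same holds for $J$. Hence $\|\mathbf G_I\D\mathbf G_J-\mu_I\mu_J\D\|_*=O(\sqrt N)$. Take $\mu=\mu_I\mu_J$ and $\dot a=\dot a_0/\mu$.
\end{proof}

\subsection{Sharpness of the constants}

Let $\qm G$ be the constant gray image with entries $N^{2/3}\dot g$. Define
\[
\Y=\U\B\V^\mT+\qm G,\qquad\X_0=\U(\B+\I)\V^\mT+\qm G .
\]
The matrix $\Y$ is pure, and its channels are nonnegative by Lemma~\ref{lem:sample}(iii). Since $\X_0-\Y=\U\V^\mT$, the matrix $\X_0$ is a completion of $\Y$.

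\begin{theorem}\label{thm:example}
There is an absolute constant $C$ such that, for large $r$:
\begin{enumerate}
\item[(i)] $\rank\X_0\le r+1$, while every pure completion $\M$ of $\Y$ has $\sigma_k(\M)\ge1$ for all $k\le3r-C\sqrt r$.
\end{enumerate}
Fix $\gamma\in(0,1]$ and put $\Phi(\M)=\sum_ks_k(\M)^\gamma$. The following hold as $r\to\infty$, uniformly over the completions.
\begin{enumerate}
\item[(ii)] $\Phi(\X_0)\le(4^\gamma+o(1))r$, while every pure completion has $\Phi\ge(4^\gamma\kappa_\gamma-o(1))r$.
\item[(iii)] Every completion $\M$ with $\Phi(\M)\le\Phi(\X_0)$ has $\Phi(\im\M)\ge(4^\gamma\kd-o(1))r$.
\item[(iv)] Every real completion of a channel of $\Y$ has $\Phi\ge(4-o(1))r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $\qm G$ is pure, has rank one, and satisfies $\Phi(\qm G)=o(N)$. Its channels also have rank one and $\Phi=o(N)$. By the inequalities of Weyl and Rotfel'd, subtracting $\qm G$ shifts the index $k$ in (i) by at most one and changes $\Phi$ by $o(N)$. We may therefore work with completions of $\U\B\V^\mT$, provided that the hypothesis in (iii) is weakened to $\Phi(\M)\le(4^\gamma+o(1))r$.

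By Lemma~\ref{lem:four}(ii), $\|\B\|=3$, and $\B+\I$ has $r$ singular values equal to $4$ and no other nonzero ones. With \eqref{transfer}, this proves the assertions about $\X_0$. If $\dot a$ is pure, the singular values of $\B+\dot a\I$ are
\begin{equation}\label{spec}
\rho+2,\quad|\rho-2|,\quad\rho,\quad\rho,\qquad\text{where }\rho=|\dot a\pm1|\ge1,
\end{equation}
each repeated $r$ times.

(i) Let $\M$ be a pure completion, and suppose that $\sigma_k(\M)<1$ for some $k\le3r$. Then $\sum_{l\ge k}s_l(\M)<1$. Apply Lemma~\ref{lem:structure} with $\D=\B$, $\theta=3/4$, $\eta=1/8$ and $C_0=1$. It gives \eqref{structure} with $\mu\ge1/64$ and $\dot a$ pure. By \eqref{spec}, at least $3r$ singular values of $\B+\dot a\I$ are at least $1$. Mirsky's inequality and \eqref{transfer} now give
\[
\frac{3r-k+1}{64}\le\sum_{l\ge k}\sigma_l(\cL(\M_{IJ}))+\|\qm Z\|_*\le2+C_1\sqrt N .
\]
Thus $k>3r-C\sqrt r$ for a suitable absolute constant $C$.

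For the other parts, let $\|\D\|\le3$, and let $\M$ be a completion of $\U\D\V^\mT$ with $\Phi(\M)\le2N$. This restriction is harmless: it holds in (iii), and the bounds in (ii) and (iv) are at most $6r<2N$.

Fix $\theta\in(0,1/2)$. For $k>\theta N$ we have $s_k(\M)^\gamma\le2/\theta$, so
\[
\sum_{k>\theta N}s_k(\M)\le2(2/\theta)^{(1-\gamma)/\gamma}N .
\]
Lemma~\ref{lem:structure} applies with $\eta=\theta$. Let $T$ be the identity or $\im$, and apply it to \eqref{structure}. By \eqref{real}, $\|T\qm Z\|_*\le2\|\qm Z\|_*$. Therefore $S_\gamma(T\qm Z)\le N^{1-\gamma}\|T\qm Z\|_*^\gamma=O(N^{1-\gamma/2})$. Rotfel'd's inequality and \eqref{transfer} yield
\[
(1-2\theta)^{2\gamma}\,S_\gamma(T(\D+\dot a\I))\le(1+1/N)\,\Phi(T\M)+O(N^{1-\gamma/2}).
\]
The implied constant depends only on $\theta$ and $\gamma$. Letting $\theta$ tend to zero slowly enough with $r$, we obtain
\begin{equation}\label{key}
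\Phi(T\M)\ge(1-o(1))\,S_\gamma(T(\D+\dot a\I))-o(N),
\end{equation}
with the same $\dot a$ for both choices of $T$.

(ii) Take $\D=\B$. Since $\M$ is pure, so is $\dot a$. The function $(\rho+2)^\gamma+|\rho-2|^\gamma+2\rho^\gamma$ is concave on $[1,2]$ and increasing on $[2,\infty)$. Its minimum over $\rho\ge1$ is therefore
\[
\min\{3^\gamma+3,\ 4^\gamma+2^{1+\gamma}\}=4^\gamma\kappa_\gamma .
\]
Combine this with \eqref{spec} and \eqref{key}.

(iii) Take $\D=\B$ again. In Lemma~\ref{lem:four} we always have $c_1+c_2\ge4$, hence $c_1^\gamma+c_2^\gamma\ge4^\gamma$. It follows that
\[
S_\gamma(\B+\dot a\I)\ge(4^\gamma+2|\dot a-1|^\gamma)r .
\]
With $T$ the identity, \eqref{key} forces $|\dot a-1|=o(1)$. So $\im\dot a=o(1)$, and \eqref{spec} gives $S_\gamma(\B+(\im\dot a)\I)=(3^\gamma+3+o(1))r$. Now use \eqref{key} with $T=\im$.

(iv) Take for $\D$ the corresponding channel of $\B$, which is real, skew-symmetric and orthogonal. Then $\dot a$ is real, and all $N=4r$ singular values of $\D+\dot a\I$ equal $\sqrt{1+\dot a^2}\ge1$. Apply \eqref{key}.
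\end{proof}

We now return to the model. The suprema below range over all image sizes, masks and pure data with $v_{\qH}>0$, and $\mathcal W$ satisfies A2.

\begin{corollary}\label{cor}
Let $\mathcal A$ be the identity.
\begin{enumerate}
\item[(i)] Take the rank, or the log-determinant, logarithm, Laplace or ETP surrogate. Fix $\gamma>0$ and $\varepsilon,\delta,\tau\ge0$. For every $\eta\in(0,1)$ there are an image, a mask and $\lambda_0>0$ such that
\[
0<(3-\eta)v_{\qH}\le v_{\mathrm P}\le3v_{\qH}\qquad\text{for all }\lambda\in[0,\lambda_0].
\]
\item[(ii)] Take the Schatten-$\gamma$ surrogate with $0<\gamma\le1$ and $\varepsilon=\tau=0$. If $\lambda=0$, then
\[
\sup v_{\mathrm P}/v_{\qH}=\kappa_\gamma .
\]
The same holds for every fixed $\lambda>0$, provided that $\gamma<1$ and that $\delta=0$ or $\gamma\ge\gamma_*$.
\item[(iii)] In the setting of (ii) with $\lambda=0$, let $\X_*$ be any global minimizer. Let $v_c$ be the minimum of $S_\gamma$ over the real completions of channel $c$. Then
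\[
\sup F(\im\X_*)/v_{\qH}=\kd,\qquad\sup v_c/v_{\qH}=4^{1-\gamma}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:three} and~\ref{thm:schatten}.

(i) Each of these functions satisfies $\psi(t)=O(\log t)$ and $\psi(ct)/\psi(t)\to1$ as $t\to\infty$, for every $c>0$. Fix a large $r$, put $k=\lfloor3r-C\sqrt r\rfloor$, and use the data $t\Y$. For $\lambda=0$ and $t\to\infty$,
\[
F(t\X_0)\le(r+1+o(1))\psi(t).
\]
Let $\X$ be pure. If $\|\mathcal P_\Omega(\X-t\Y)\|_\mF\le t/2$, then $\X$ is within $t/2$ of a pure completion of $t\Y$. Theorem~\ref{thm:example}(i) then gives $\sigma_k(\X)\ge t/2$, so $F(\X)\ge k\psi(t/2)$. Otherwise the data term is at least $t^2/(8\tau^2)$, or infinite if $\tau=0$, and this exceeds $k\psi(t/2)$ for large $t$.

Hence $v_{\mathrm P}\ge k\psi(t/2)>(3-\eta)F(t\X_0)$ once $r$ and then $t$ are large. The first inequality holds for all $\lambda\ge0$, and the second persists for small $\lambda$. Also $v_{\qH}\ge v_{\mathrm P}/3>0$.

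(ii) For $\lambda=0$, use Theorem~\ref{thm:example}(ii) and $S_\gamma=n^\gamma\Phi$. For $\lambda>0$ and $\gamma<1$, use the data $t\Y$ and let $t\to0$. The Schatten term scales as $t^\gamma$, while $p(\mathcal W(t\X_0))=O(t)$.

(iii) This follows from Theorem~\ref{thm:example}(ii)--(iv).
\end{proof}

\begin{remark}
Let $\gamma<\gamma_*$ and $\varepsilon=\tau=\lambda=0$. On our examples, solving the model globally and discarding the real part gives an image whose objective exceeds $v_{\mathrm P}$ by a factor of at least $\kd/\kf-o(1)$. The ratio $\kd/\kf$ tends to $4/3$ as $\gamma\to0$. Algorithm~\ref{alg}, applied to the same minimizer, returns an image with objective $(1+o(1))v_{\mathrm P}$. Both statements follow by comparing Theorems~\ref{thm:schatten} and~\ref{thm:example}.
\end{remark}

\begin{remark}
For the smoothed Schatten surrogate, $\sigma^\gamma-\varepsilon^\gamma\le\psi(\sigma)\le\sigma^\gamma$. Scaling the data up shows that, for $\tau=\lambda=0$, its worst-case price lies in $[\kappa_\gamma,3]$. We have not determined its exact value.
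\end{remark}

\section{Conclusion}\label{sec:con}

Under Assumption~\ref{ass}, allowing a real part lowers the optimal value of SLRQA and SLRQA-NF by a factor of at most $3$, and no smaller constant is valid. For the unsmoothed, noise-free Schatten-$\gamma$ model without sparsity term, the exact constant is $\kappa_\gamma$. Algorithm~\ref{alg} attains both bounds with three evaluations of the objective. These are worst-case statements about objective values. Our masks are adapted to the data, and the price of purity for natural images under random masks is not addressed.

\begin{thebibliography}{99}
\bibitem{bbs} D.~I. Bernstein, G.~Blekherman and R.~Sinn. Typical and generic ranks in matrix completion. \emph{Linear Algebra Appl.} 585, 2020. arXiv:1802.09513.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{cn} J.~Chen and M.~K. Ng. Color image inpainting via robust pure quaternion matrix completion: error bound and weighted loss. \emph{SIAM J. Imaging Sci.} 15, 2022.
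\bibitem{lrqa} Y.~Chen, X.~Xiao and Y.~Zhou. Low-rank quaternion approximation for color image processing. \emph{IEEE Trans. Image Process.} 29, 2020.
\bibitem{slrqa} Z.~Deng, Y.~Su and W.~Huang. SLRQA: a sparse low-rank quaternion model for color image processing with convergence analysis. arXiv:2408.03563, 2024.
\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{gn} C.~D. Godsil and M.~W. Newman. Coloring an orthogonality graph. \emph{SIAM J. Discrete Math.} 22, 2008.
\bibitem{hss} E.~Heiman, G.~Schechtman and A.~Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms} 45, 2014.
\bibitem{jns} Z.~Jia, M.~K. Ng and G.-J. Song. Robust quaternion matrix completion with applications to image inpainting. \emph{Numer. Linear Algebra Appl.} 26, e2245, 2019.
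\bibitem{kr} S.~Kopparty and K.~P.~S. Bhaskara Rao. The minimum rank problem: a counterexample. arXiv:0708.1707, 2007.
\bibitem{sdn} G.~Song, W.~Ding and M.~K. Ng. Low rank pure quaternion approximation for pure quaternion matrices. \emph{SIAM J. Matrix Anal. Appl.} 42, 2021. arXiv:2012.15138.
\bibitem{zhang} F.~Zhang. Quaternions and matrices of quaternions. \emph{Linear Algebra Appl.} 251, 1997.
\end{thebibliography}

\end{document}
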